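# The Error Floor of the Local Exchange Particle Filter and Its Removal by Rare Server Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local exchange particle filter runs on a ring of $n$ agents, each of which passes $\theta$ of its $M$ particles to a neighbor at every step. It is known that this filter need not converge uniformly in time at rate $n^{-1/2}$, and Heine, Whiteley and Cemgil left open whether it converges at any slower rate. We show that it does not. For every uniformly mixing model with informative observations and every $\theta\le M/2$, its time-uniform mean squared error is $\Theta(1/(M\min\{n,\theta\}))$. Our upper bound comes from the semi-decentralized protocol of Wang and Chi, in which a server replaces local communication with probability $p$. On any network, the error is at most of order $1/(nM)$ plus the amount by which $p$ falls short of a critical probability. Consequently, $p$ of order $1/(M\theta)$ restores the linear speedup in $n$ on every connected network, and this order is necessary on the ring. On tori of dimension three or more, a constant number of particles per link suffices without a server.

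## 1 Introduction

Suppose that $n$ agents cooperate to track a hidden Markov model on a measurable space $\mathsf X$. Their task is to approximate

$$\pi_{t+1}(\varphi)=\frac{\pi_t(g_t\,K_t\varphi)}{\pi_t(g_t)},\qquad Z_t=\prod_{s<t}\pi_s(g_s).\tag{1}$$

In this recursion, $\pi_0$ is the initial law, $K_t$ is the transition kernel, $g_t>0$ is the likelihood of the fixed $t$-th observation, and $\varphi$ is a bounded test function. Thus $\pi_t$ is the prediction filter and $Z_t$ is the marginal likelihood. Each agent can simulate $M$ particles, for a total of $N=nM$.

Under standard mixing conditions, a centralized particle filter has mean squared error $O(1/N)$ uniformly in $t$. We call this rate a *linear speedup*. It is obtained by resampling all particles jointly at every step, which is the main obstacle to a parallel implementation. The local exchange particle filter (LEPF) of [BDH05] avoids joint resampling: agents pass a few weighted particles to their neighbors and resample on their own.

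The long-run accuracy of the LEPF has remained unclear. Heine and Whiteley [HW17] gave examples in which, on a ring with $M$ fixed, it does not converge uniformly in time at rate $n^{-1/2}$. Heine, Whiteley and Cemgil [HWC20, Section 1.1] then recorded the following problem:

> "Whether the time uniform convergence holds at any slower rate remains an open question."

### 1.1 Our contributions

We study this problem with an idea from federated optimization. Wang and Chi [WC23] let agents call a server with probability $p$ and gossip otherwise. A server round erases all disagreement, so the mean-square contraction factor of every round is multiplied by $1-p$.

We use this idea twice. A real server, called rarely, repairs the filter. A fictitious server, present only in the proof, gives the sharp upper bound for the filter that has no server.

1. **The open question has a negative answer.** For $\theta\le M/2$, the time-uniform error of the LEPF is $\Theta(1/(M\min\{n,\theta\}))$. For larger $\theta$, replace $\theta$ by $M-\theta$. This holds for every mixing model with informative observations (Theorem 2).

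2. **Rare server rounds remove the floor.** Every network has a critical probability $p_\star$ such that the error is $O(1/N+(p_\star-p)_+)$ (Theorem 1). On connected networks, $p_\star=O(1/(M\theta))$ whatever the number of agents, and this order is necessary on the ring.

3. **The topology decides whether a server is needed.** Without a server, linear speedup needs $\theta$ of order $n$ on the ring and of order $\log n$ on the two-dimensional torus. A constant $\theta$ suffices in higher dimensions. A converse on all homogeneous networks shows that our criterion is sharp up to constants (Theorem 3).

| Work | Interaction | Time-uniform mean squared error | Condition |
|---|---|---|---|
| [WLH16] | adaptive | $O(1/N)$ | weights monitored at every step |
| [MV16] | local exchange | tends to $0$ as $n\to\infty$ | unverified hypothesis on the weights |
| [HW17] | ring | $O(1/M)$; in examples, not $O(1/n)$ | |
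| [HWC20] | $\log_2 n$ stages per step | $O(\log n/N)$ | butterfly network |
| [Sen22] | fixed matrix $A$ | $O(1/N)$ | $\lVert A-J\rVert<1/\kappa_g$ |
| **This paper** | ring, no server | $\Theta(1/(M\min\{n,\theta\}))$ | $\theta\le M/2$ |
| **This paper** | connected graph and server | $O(1/N)$ | $p\ge C/(M\theta)$ |
| **This paper** | torus with $d\ge3$, no server | $O(1/N)$ | $\theta\ge C$ |

*Table 1: Guarantees for distributed particle filters. Here $J$ is the averaging matrix, $\kappa_g$ bounds the likelihood ratios, and $C$ does not depend on $n$, $M$ or $\theta$.*

### 1.2 Related works

**Distributed particle filters.** The LEPF belongs to the $\alpha$SMC family of Whiteley, Lee and Heine [WLH16], who reduced stability to control of the effective sample size. Míguez and Vázquez [MV16] assumed such control for local exchange. Heine and Whiteley [HW17] expressed the asymptotic variance at a fixed time through collisions of two Markov chains. Collisions also drive our bounds, which hold for finite $n$ and all times. Other designs resample whole agents [VDDM15] or resample in several stages [HWC20].

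The closest positive result is the spectral condition in Table 1, due to Sen and Thiery [Sen22]. For a given model with $\kappa_g>1$, it fails on all large rings and tori, however large $M$ is.

**Semi-decentralized learning.** Periodic global averaging was combined with gossip in [CYZ+21]. The probabilistic protocol and its expected mixing rate are from [WC23]. A discounted sum of return probabilities, similar to our Definition 2, governs decentralized SGD in [VHJ22].

**Directed polymers.** When the hidden states are independent, the weights of the LEPF are partition functions of a directed polymer. We borrow several ideas from that field:

- Second moments control the polymer in dimension three or more [Bol89]; see [CSZ21] for general infinite graphs.
- The decay of the partition function measures the concentration of its weights [CH02, CSY03].
- In dimension one this decay is exponential [CV06]. Our proof of Theorem 2 adapts the fractional-moment and change-of-measure argument of Lacoin [Lac10].
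- A quadratic form in the Green function can detect localization [CH06]. Theorem 3 uses a power of such a form.

In a general filter, the random environment depends on the past of the whole particle system, and our proofs allow for this dependence.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|z|=\sum_iz^i$ for the mass of a nonnegative vector, and $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. The matrix $J_k$ is the $k\times k$ matrix with all entries $1/k$, and $J=J_N$. The vectors $e_j$ form the standard basis, and $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the constants in Section 4.1 and, for tori, on the dimension.

## 2 Preliminaries

### 2.1 Exchange schemes and mixing matrices

Each agent owns $M$ of the $N$ particle slots.

**Definition 1 (Exchange scheme).** An exchange scheme is a permutation matrix $\Pi$ on the slots. Its interaction matrix is $A=(I_n\otimes J_M)\Pi$. Its mixing matrix $W$ has as entry $W_{ab}$ the fraction of agent $b$'s particles that go to agent $a$. The scheme is *$\theta$-connected* if $W_{aa}\ge1/2$ for all $a$ and the pairs with $\max\{W_{ab},W_{ba}\}\ge\theta/M$ form a connected graph.

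Both $A$ and $W$ are doubly stochastic. In the *ring scheme*, $n\ge2$ and each agent sends $\theta\in\{1,\dots,M-1\}$ particles to its successor. For this scheme we put $\theta_*=\min\{\theta,M-\theta\}$.

### 2.2 Collisions and the critical probability

Let $A_0,A_1,\dots$ be deterministic doubly stochastic $N\times N$ matrices. Write $A_{s,t}=A_{t-1}\cdots A_s$ and $A_{t,t}=I$.

**Definition 2 (Collision sum and critical probability).** For $k\ge1$, $q\in[0,1]$ and $\Lambda>0$, let

$$\rho_k=\sup_{s}\max_j\|(A_{s,s+k}-J)e_j\|^2,\qquad G(q)=\sum_{k\ge1}(1-q)^k\rho_k,$$

$$p_\star(\Lambda)=\min\{q\in[0,1]:G(q)\le\Lambda\}.$$

The number $\rho_k+1/N$ is the largest probability that two independent walks from one slot are together after $k$ steps. The factor $(1-q)^k$ is the probability that no server round has intervened. We have $1\ge\rho_1\ge\rho_2\ge\cdots$, and the minimum exists by monotone convergence.

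For an exchange scheme, $Ae_j=e_a\otimes\mathbf 1_M/M$, where $a$ is the agent receiving particle $j$. Also $A(x\otimes\mathbf 1_M)=(Wx)\otimes\mathbf 1_M$. Hence, if $A_t\equiv A$,

$$\rho_k=\frac1M\Big(\max_a\|W^{k-1}e_a\|^2-\frac1n\Big).\tag{2}$$

## 3 Proposed Semi-Decentralized Particle Filter

The filter maintains particles $\zeta_t^i$ and weights $w_t^i$. We write $u_t=w_t/|w_t|$ for the normalized weights.

> **Algorithm 1: Semi-decentralized particle filter**
>
> **Input:** matrices $(A_t)$ and a server probability $p$.
>
> **Initialize:** set $w_0^i=1$ and draw $\zeta_0^i\sim\eta_0^i:=\pi_0$ independently.
>
> **For** $t=0,1,\dots$:
>
> 1. Output $\hat\pi_t=\sum_iu_t^i\delta_{\zeta_t^i}$ and $\hat Z_t=|w_t|/N$.
> 2. Independently of the past, set $\alpha_t=J$ with probability $p$, and $\alpha_t=A_t$ otherwise.
> 3. Compute
> $$w_{t+1}^i=\sum_j\alpha_t^{ij}w_t^jg_t(\zeta_t^j),\qquad \eta_{t+1}^i=\frac1{w_{t+1}^i}\sum_j\alpha_t^{ij}w_t^jg_t(\zeta_t^j)K_t(\zeta_t^j,\cdot).\tag{3}$$
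> 4. Draw $\zeta_{t+1}^i\sim\eta_{t+1}^i$ independently.

This is $\alpha$SMC [WLH16] driven by the random matrices of [WC23]. It has two kinds of rounds.

- In a local round, agents exchange weighted particles, and each resamples among the $M$ it then holds. Taking $A_t=I_n\otimes J_M$ gives a round without communication.
- In a server round, all particles are resampled jointly and the weights become equal.

With $p=0$ and the ring scheme at every step, Algorithm 1 is the LEPF of [HW17]. Reporting $\hat\pi_t(\varphi)$ takes two scalars from each agent, and nothing is fed back to them.

## 4 Theoretical Guarantees

Fix $\varphi$ with $\operatorname{osc}\varphi\le1$, and define the time-uniform error

$$\mathcal E=\sup_{t\ge0}\mathbb E\big[(\hat\pi_t(\varphi)-\pi_t(\varphi))^2\big].$$

### 4.1 Assumptions

The upper bounds use only the usual condition for time-uniform results [DM04, WLH16, HWC20].

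**Assumption 1 (Uniform mixing).** There are $\kappa_g,\kappa_K\ge1$ such that $g_t(x)\le\kappa_gg_t(y)$ and $K_t(x,\cdot)\le\kappa_KK_t(y,\cdot)$ for all $t,x,y$. We put $\kappa=\kappa_g\kappa_K$.

A lower bound must exclude constant likelihoods and constant test functions.

**Assumption 2 (Informative observations).** There is $v>0$ such that $\operatorname{Var}_{\pi_t}(\log g_t)\ge v$ and $\operatorname{Var}_{\pi_t}(\varphi)\ge v$ for all $t$.

For example, the *coin model* has $\mathsf X=\{-1,1\}$, uniform $\pi_0=K_t(x,\cdot)$, $g_t(x)=1+x/2$ and $\varphi(x)=x/2$. It satisfies both assumptions with $\kappa=3$ and $v=1/4$.

### 4.2 Convergence analysis of Algorithm 1

Our first theorem covers every network and every $p$. It is proved in Appendix B.

**Theorem 1 (Time-uniform error).** *Let Assumption 1 hold. For $r\ge2$, put $p_r=1-(1-p)^{2/r}$. Then*

$$\sup_{t\ge0}\|\hat\pi_t(\varphi)-\pi_t(\varphi)\|_{L^r}^2\le3r\kappa^6\bigg[\underbrace{\frac1N}_{\text{centralized rate}}+\underbrace{\Big(p_\star\big(\tfrac1{8r\kappa^2}\big)-p_r\Big)_+}_{\text{shortfall of server rounds}}\bigg].\tag{4}$$

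*Moreover, $\mathbb E\hat Z_t=Z_t$. If $G(p)\le1/(16\kappa^2)$, then*

$$\mathcal E\le\frac{6\kappa^6}N\qquad\text{and}\qquad\operatorname{Var}\Big(\frac{\hat Z_t}{Z_t}\Big)\le\Big(1+\frac{\kappa^2}{2N}\Big)^t-1.$$

On a connected network, the critical probability has a bound that does not involve $n$ (Appendix C).

**Corollary 1 (Connected networks).** *Let Assumption 1 hold. Use a $\theta$-connected scheme once every $T_o$ steps, and $A_t=I_n\otimes J_M$ at the other steps. Then*

$$p_\star(\Lambda)\le\frac{26\,T_o}{\Lambda^2M\theta}.$$

*Hence $\mathcal E=O\big(\frac1N+\frac{T_o}{M\theta}\big)$ for every $p$, and $\mathcal E=O(1/N)$ once $p\ge\min\{1,CT_o/(M\theta)\}$.*

For $T_o=1$, both conclusions are sharp on the ring (Appendix D).

**Theorem 2 (Exact error on the ring).** *Let Assumptions 1 and 2 hold, and let every $A_t$ be the interaction matrix of the ring scheme. If $p=0$, then*

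$$\mathcal E=\Theta\Big(\frac1{M\min\{n,\theta_*\}}\Big).\tag{5}$$

*If $p\le1/2$ and $n\ge\theta_*$, then*

$$\mathcal E\ge\frac c{M\theta_*}\Big(\frac{en}{\theta_*}\Big)^{-CpM\theta_*}.\tag{6}$$

**Remark 1 (Decentralized case).** By (5), the error of the LEPF stays above $c/(M\theta_*)$ as $n\to\infty$. Since $|\hat\pi_t(\varphi)-\pi_t(\varphi)|\le1$, time-uniform convergence fails in every $L^r$ with $r\ge1$, and also in probability. This answers the question in [HWC20].

**Remark 2 (For poorly connected networks).** By (6), $N\mathcal E\to\infty$ as $n\to\infty$ whenever $pM\theta_*$ is below a small constant. The server probability needed on large rings is therefore $\Theta(1/(M\theta_*))$. With $\theta=M/2$, one server round per $\Theta(M^2)$ steps is enough.

**Remark 3 (For well-connected networks).** Let $\lambda_w=1-\|W-J_n\|^2$, and let $\lambda_p=\lambda_w+p(1-\lambda_w)$ be the expected mixing rate of [WC23]. By (2), $G(p)\le1/(M\lambda_p)$. Thus $M\lambda_p\ge16\kappa^2$ gives linear speedup, even on a disconnected graph. In particular, any fixed spectral gap suffices once $M$ exceeds a constant.

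We next show that the collision sum is the right criterion beyond the ring. Call $A$ *homogeneous* if, for each $k$, the norm $\|A^ke_j\|$ does not depend on $j$. Every exchange scheme with a vertex-transitive $W$ is homogeneous.

**Theorem 3 (Converse).** *Let $A_t\equiv A$ be homogeneous and put $q=p_\star(18)$. For the coin model and every $p\le q/4$,*

$$\mathcal E\ge\frac{(Nq)^{1/4}}{176\,N}.$$

The proof is in Appendix E. By Theorem 1, the condition $G(p+O(1/N))\le1/(16\kappa^2)$ is sufficient for linear speedup. By Theorem 3, the condition $G(4p+O(1/N))\le18$ is necessary for it. Appendix C evaluates both conditions on tori.

**Corollary 2 (Tori).** *Let Assumption 1 hold. Place the agents on a $d$-dimensional torus of side at least $3$. In each local round, let every agent swap $\theta$ particles with each neighbor, where $1\le\theta\le M/(4d)$.*

1. *If $d\ge3$ and $\theta\ge C$, then $\mathcal E=O(1/N)$ for every $p$, including $p=0$.*
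2. *If $d=2$, then $\mathcal E=O(1/N)$ whenever $\theta\ge C\log n$ or $p\ge Ce^{-c\theta}/M$.*
3. *If $d=2$, $\theta\le c\log n$ and $p\le e^{-C\theta}/M$, then the coin model has $\mathcal E\ge n^{1/8}/(176N)$.*

## 5 Conclusions

The local exchange particle filter on a ring has an error floor of order $1/(M\theta_*)$, which adding agents cannot lower. A server called with a probability of the same order removes the floor. In dimension three or more, local exchange alone attains the centralized rate.

Our results rely on uniform mixing, and we have not optimized the constants. The lower bounds concern Algorithm 1 with its weighted estimator, and do not cover all distributed filters. Extending the analysis to unbounded likelihood ratios and finding the exact error on the two-dimensional torus remain open.

## Appendix A. Technical Lemmas

Fix a horizon $t$. For $s\le t$, define

$$Q_s(x,dy)=g_s(x)K_s(x,dy),\qquad Q_{s,t}=Q_s\cdots Q_{t-1},\qquad h_s=Q_{s,t}1,\qquad P_s\varphi=\frac{Q_{s,t}\varphi}{h_s},$$

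where $Q_{t,t}$ is the identity. Put $\underline h_s=\inf h_s$.

Let $\mathcal F_s$ be generated by the particles and the matrices $\alpha$ at times before $s$. Then $w_s$ and $\eta_s^i$ are $\mathcal F_s$-measurable. Given $\mathcal F_s$, the $\zeta_s^i$ are independent with laws $\eta_s^i$. Assumption 1 is in force throughout.

### A.1 Useful inequalities

The two propositions below are standard. We include their proofs for completeness.

**Proposition 1.** *Let $r\ge2$, let $a$ be a fixed vector, and let $Y$ be a bounded centered random vector. Then*

$$\|a+Y\|_{L^r}^2\le\|a\|^2+(r-1)\|Y\|_{L^r}^2.$$

*For independent bounded centered $Y_i$, it follows that $\|\sum_iY_i\|_{L^r}^2\le(r-1)\sum_i\|Y_i\|_{L^r}^2$.*

*Proof.* Assume $a\ne0$, the other case being trivial. The function $f(x)=\mathbb E\|a+xY\|^r$ is positive and has $f'(0)=0$. By Hölder's inequality, $f''\le r(r-1)f^{1-2/r}\|Y\|_{L^r}^2$. Hence $(f^{2/r})''\le2(r-1)\|Y\|_{L^r}^2$, and we integrate twice over $[0,1]$. For the second claim, add the $Y_i$ one at a time, conditioning on the earlier ones and using Minkowski's inequality in $L^{r/2}$. ∎

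**Proposition 2.** *We have $h_s\le\kappa\underline h_s$, $\operatorname{osc}(P_s\varphi)\le(1-\kappa^{-2})^{t-s}$ and $\eta_s^i\ge\pi_s/\kappa$.*

*Proof.* The first claim follows from $h_s=g_sK_sh_{s+1}$. The operator $P_s$ is the product, over $s\le l<t$, of the Markov kernels $K_l(x,dy)h_{l+1}(y)/K_lh_{l+1}(x)$. Any two rows of such a kernel are within a factor $\kappa^2$, so it contracts oscillations by $1-\kappa^{-2}$. Finally, for $s\ge1$, both $\eta_s^i$ and $\pi_s$ are mixtures of the measures $K_{s-1}(x,\cdot)$. ∎

### A.2 Conservation property of the weights

After multiplication by $h_s$, the weights follow an averaging process with centered multiplicative noise.

**Lemma 1.** *Let $z_s^i=w_s^ih_s(\zeta_s^i)$ and $m_s^i=w_s^i\eta_s^i(h_s)$. Then*

$$m_0=Z_t\mathbf 1,\qquad m_{s+1}=\alpha_sz_s,\qquad m_t=w_t.$$

*Given $\mathcal F_s$, the $z_s^i$ are independent, have means $m_s^i$, and lie in $[\underline h_sw_s^i,\kappa\underline h_sw_s^i]$. In particular, $\operatorname{Var}(z_s^i\mid\mathcal F_s)\le(\kappa\underline h_sw_s^i)^2/4$.*

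*Proof.* We have $\pi_0(h_0)=Z_t$ and $h_t=1$. Applying (3) to $h_{s+1}$ and using $Q_sh_{s+1}=h_s$ gives the recursion. The range follows from Proposition 2. ∎

### A.3 Disagreement created by one sampling step

**Lemma 2.** *Let the columns $b_i$ of a matrix $B$ satisfy $\|b_i\|^2\le\rho$, and put $H(z)=Bz/|z|$. Let $y$ be a positive vector and $u=y/|y|$. If the coordinates $z^i\in[y^i,\kappa y^i]$ are independent and $m=\mathbb Ez$, then for $r\ge2$,*

$$\|H(z)\|_{L^r}^2\le\|H(m)\|^2+4r\kappa^2\rho\|u\|^2.$$

*Proof.* On the box $\prod_i[y^i,\kappa y^i]$, we have $|z|\ge|y|$, $\|H\|\le\sqrt\rho$ and $\partial_iH=(b_i-H)/|z|$. Therefore

$$\|\partial_iH\|\le\frac{2\sqrt\rho}{|y|},\qquad\partial_i^2\|H\|^2=\frac{2\langle b_i-H,\,b_i-3H\rangle}{|z|^2}\le\frac{16\rho}{|y|^2}.$$

Freeze all coordinates except the $i$-th. Let $X$ and $X_0$ be the values of $H$ when that coordinate equals $z^i$ and $m^i$, respectively. Taylor's formula and $\operatorname{Var}z^i\le(\kappa y^i)^2/4$ give

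$$\|\mathbb EX\|^2\le\mathbb E\|X\|^2\le\|X_0\|^2+2\kappa^2\rho(u^i)^2.$$

Also $\|X-\mathbb EX\|\le2\kappa\sqrt\rho\,u^i$. By Proposition 1,

$$\|X\|_{L^r}^2\le\|X_0\|^2+4r\kappa^2\rho(u^i)^2.$$

Now replace $m^i$ by $z^i$ for $i=1,\dots,N$ in turn, using Minkowski's inequality in $L^{r/2}$ after each replacement. ∎

### A.4 From weights to filtering errors

Put $\chi_s=\|u_s\|_{L^r}^2$, which does not depend on the horizon. The next lemma is a version of the reduction in [WLH16, Sen22].

**Lemma 3.** *We have $\|\hat\pi_t(\varphi)-\pi_t(\varphi)\|_{L^r}^2\le r\kappa^6\max_{s\le t}\chi_s$. Under Assumption 2, we also have*

$$\mathbb E\big[(\hat\pi_t(\varphi)-\pi_t(\varphi))^2\big]\ge\frac v\kappa\,\mathbb E\|u_t\|^2\ge\frac v{\kappa N}.$$

*Proof.* Let

$$\hat\gamma_s=\sum_iw_s^i\delta_{\zeta_s^i},\qquad\tilde\gamma_s=\sum_iw_s^i\eta_s^i,\qquad\Psi_s(\mu)=\frac{\mu(Q_{s,t}\varphi)}{\mu(h_s)}.$$

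The columns of $\alpha_s$ sum to one, so $\tilde\gamma_{s+1}=\hat\gamma_sQ_s$. Thus

$$\hat\pi_t(\varphi)-\pi_t(\varphi)=\sum_{s=0}^t\big[\Psi_s(\hat\gamma_s)-\Psi_s(\tilde\gamma_s)\big]=\sum_{s=0}^t\frac{\hat\gamma_s(\psi_s)}{\hat\gamma_s(h_s)},$$

where $\psi_s=h_s\,(P_s\varphi-\Psi_s(\tilde\gamma_s))$.

We have $\tilde\gamma_s(\psi_s)=0$ and $\hat\gamma_s(h_s)\ge\underline h_s|w_s|$. Since $\Psi_s(\tilde\gamma_s)$ is an average of $P_s\varphi$, we also have $\operatorname{osc}\psi_s\le\kappa\underline h_s(1-\kappa^{-2})^{t-s}$. Proposition 1, applied given $\mathcal F_s$, bounds the $L^r$ norm of the $s$-th term by $\kappa(1-\kappa^{-2})^{t-s}\sqrt{r\chi_s}$. Summing over $s$ proves the first claim.

The mean squared error is at least the expected conditional variance $\mathbb E\sum_i(u_t^i)^2\operatorname{Var}_{\eta_t^i}(\varphi)$. The bound $\eta_t^i\ge\pi_t/\kappa$ gives $\operatorname{Var}_{\eta_t^i}(\varphi)\ge v/\kappa$, which proves the second claim. ∎

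### A.5 Informative observations create noise

Put $\xi_s^i=z_s^i/m_s^i\in[1/\kappa,\kappa]$. Given $\mathcal F_s$, these variables are independent with mean one. Their variance can vanish at one time, but not at two consecutive times.

**Lemma 4.** *Under Assumption 2, there are deterministic $v_s\ge0$ such that $\operatorname{Var}(\xi_s^i\mid\mathcal F_s)\ge v_s$ and, for $s<t$, $v_s+v_{s+1}\ge2\bar v$, where $\bar v=v/(4\kappa^7)$.*

*Proof.* Let $\sigma_s^2=\operatorname{Var}_{\pi_s}(\log h_s)$. For $a,b\in[\underline h,\kappa\underline h]$,

$$\underline h\,|\log a-\log b|\le|a-b|\le\kappa\underline h\,|\log a-\log b|.\tag{7}$$

Together with Proposition 2, this gives

$$\operatorname{Var}(\xi_s^i\mid\mathcal F_s)\ge\frac{\operatorname{Var}_{\pi_s}(h_s)}{\kappa^3\underline h_s^2}\ge\frac{\sigma_s^2}{\kappa^3}=:v_s.$$

Let $\mu=\pi_{s+1}(\log h_{s+1})$. By (7) and $K_s(x,\cdot)\le\kappa\pi_{s+1}$,

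$$|\log K_sh_{s+1}-\mu|\le\kappa K_s|\log h_{s+1}-\mu|\le\kappa^2\sigma_{s+1}.$$

Since $\log g_s=\log h_s-\log K_sh_{s+1}$, we obtain $\sqrt v\le\sigma_s+\kappa^2\sigma_{s+1}$. Hence $\sigma_s^2+\sigma_{s+1}^2\ge v/(2\kappa^4)$. ∎

## Appendix B. Proof of Theorem 1

**Filtering error.** Fix $t$. We follow the part of the disagreement at time $s$ that would survive local mixing until time $t$:

$$H_s(z)=\frac{(A_{s,t}-J)z}{|z|},\qquad D_s=\|H_s(m_s)\|_{L^r}^2.$$

By Lemma 1, $D_0=0$ and $\|u_t\|^2=1/N+\|H_t(m_t)\|^2$. Hence $\chi_t\le1/N+D_t$.

The vector $H_{s+1}(m_{s+1})$ is zero after a server round and equals $H_s(z_s)$ after a local round. The type of the round is independent of $z_s$, so

$$D_{s+1}=(1-p_r)\|H_s(z_s)\|_{L^r}^2.\tag{8}$$

We have two bounds on the right side. The first is Lemma 2, applied given $\mathcal F_s$ and followed by Minkowski's inequality. The second holds because $H_s(z_s)$ is a convex combination of the columns of $A_{s,t}-J$:

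$$\|H_s(z_s)\|_{L^r}^2\le D_s+4r\kappa^2\rho_{t-s}\chi_s,\qquad\|H_s(z_s)\|_{L^r}^2\le\rho_{t-s}.$$

We now introduce a fictitious server with probability $q=\max\{p_r,\,p_\star(1/(8r\kappa^2))\}$. In (8), split $1-p_r=(1-q)+(q-p_r)$. Use the first bound on the first part, and the second bound on the part that corresponds to the missing server rounds:

$$D_{s+1}\le(1-q)\big(D_s+4r\kappa^2\rho_{t-s}\chi_s\big)+(q-p_r)\rho_{t-s}.$$

Unrolling this recursion yields

$$\chi_t\le\frac1N+4r\kappa^2G(q)\max_{s<t}\chi_s+(q-p_r)\sum_{k\ge1}(1-q)^{k-1}\rho_k.$$

Here $4r\kappa^2G(q)\le1/2$. Since $\rho_k$ is nonincreasing, the last sum is at most $\rho_1+G(q)\le3/2$. Induction from $\chi_0=1/N$ gives

$$\chi_t\le\frac2N+3(q-p_r)\qquad\text{for all }t.$$

Lemma 3 now proves (4). Taking $r=2$ gives the stated bound on $\mathcal E$.

**Likelihood.** By Lemma 1, $S_s=|m_s|$ is a martingale with $S_0=NZ_t$ and $S_t=N\hat Z_t$. This proves unbiasedness.

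Put $\mu_s=\mathbb E\|m_s\|^2$ and $\nu=\kappa^2/4$. Since $\operatorname{Var}(z_s^i\mid\mathcal F_s)\le\nu(m_s^i)^2$, we have $\mathbb ES_{s+1}^2\le\mathbb ES_s^2+\nu\mu_s$. For the same reason, for $l<s$,

$$\mathbb E\|(A_{l+1,s}-J)m_{l+1}\|^2\le(1-p)\big(\mathbb E\|(A_{l,s}-J)m_l\|^2+\nu\rho_{s-l}\mu_l\big).$$

Unrolling in $l$ gives $\mu_s\le\mathbb ES_s^2/N+\nu G(p)\max_{l<s}\mu_l$. Now $\nu G(p)\le1/2$ and $\mathbb ES_s^2$ is nondecreasing, so induction gives $\mu_s\le2\mathbb ES_s^2/N$. Hence $\mathbb ES_{s+1}^2\le(1+2\nu/N)\mathbb ES_s^2$, which proves the variance bound. ∎

## Appendix C. Proofs of Corollaries 1 and 2

Throughout, $\epsilon=\theta/M$.

**Proof of Corollary 1.** We use a Nash-type inequality. Let $x$ be a probability vector on the agents with $\Delta=\|x\|^2-1/n>0$. Put $\beta=\max_ax^a-1/n$, so that $\beta\ge\Delta$.

The set $\{a:x^a>1/n+\beta/2\}$ is a proper subset with fewer than $2/\beta$ elements. A shortest path from a maximizer to its complement therefore has at most $2/\beta$ edges, and $x$ drops by at least $\beta/2$ along it. By the Cauchy–Schwarz inequality,

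$$\sum_{\text{edges }\{a,b\}}(x^a-x^b)^2\ge\frac{\Delta^3}8.$$

Since $W$ is doubly stochastic,

$$\|x\|^2-\|Wx\|^2=\sum_a\sum_{b<b'}W_{ab}W_{ab'}(x^b-x^{b'})^2\ge\frac{\epsilon\Delta^3}{16}.$$

For the inequality, we kept only the terms with $a\in\{b,b'\}$ and used $W_{aa}\ge1/2$.

Thus $\Delta_k=\|W^ke_a\|^2-1/n$ satisfies $\Delta_{k+1}^{-2}\ge\Delta_k^{-2}+\epsilon/8$ as long as it is positive. It follows that $\Delta_k\le\sqrt{8/(\epsilon(k+1))}$.

Any $k-1$ consecutive steps contain at least $\lfloor(k-1)/T_o\rfloor$ exchanges. As in (2), we get $\rho_k\le\sqrt{8T_o/(M\theta k)}$. Therefore

$$G(q)\le\sqrt{\frac{8T_o}{M\theta}}\int_0^\infty\frac{e^{-qx}}{\sqrt x}\,dx\le\sqrt{\frac{26\,T_o}{M\theta q}}.$$

This bounds $p_\star(\Lambda)$, and Theorem 1 with $r=2$ gives the rest. ∎

**Proof of Corollary 2.** Let $n=L^d$. The matrix $W$ is symmetric with eigenvalues $1-\epsilon\lambda_y\in[0,1]$, where

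$$\lambda_y=4\sum_{i=1}^d\sin^2(\pi y_i/L)=\Theta(\|y\|^2/L^2),\qquad y\in\mathbb Z^d\cap(-L/2,L/2]^d.$$

By (2) and transitivity,

$$G(q)=\frac{1-q}{Mn}\sum_{y\ne0}\frac1{1-(1-q)(1-\epsilon\lambda_y)^2}.$$

Each denominator lies between $\max\{q,\epsilon\lambda_y\}$ and $q+2\epsilon\lambda_y$. Grouping the terms by $j=\max_i|y_i|$ gives

$$G(q)=\Theta\bigg(\frac{1-q}\theta\,L^{2-d}\sum_{1\le j\le L/2}\frac{j^{d-1}}{L^2q/\epsilon+j^2}\bigg).$$

For $d\ge3$, this gives $G(0)=O(1/\theta)$, and part 1 follows from Theorem 1. For $d=2$, it gives

$$G(q)=\Theta\bigg(\frac{1-q}\theta\log\Big(1+\frac1{q/\epsilon+1/n}\Big)\bigg).\tag{9}$$

So $G(0)=O(\log n/\theta)$. Moreover, for a suitable $c$, we have $G(q)\le1/(16\kappa^2)$ once $q\ge\epsilon/(e^{2c\theta}-1)$. Since $x/(e^x-1)\le e^{-x/2}$, this threshold is $O(e^{-c\theta}/M)$. Part 2 follows.

For part 3, put $q_0=e^{-C_1\theta}/M$ and suppose that $e^{-C_1\theta}\ge n^{-1/2}$. Then $q_0/\epsilon+1/n\le2e^{-C_1\theta}$. If the absolute constant $C_1$ is large, (9) gives $G(q_0)>18$. Hence $p_\star(18)\ge q_0$ and $Np_\star(18)\ge\sqrt n$. Theorem 3 then gives the claim for all $p\le q_0/4$. ∎

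## Appendix D. Proof of Theorem 2

Let $S$ be the cyclic shift and $\epsilon=\theta/M$. Then

$$W=(1-\epsilon)I+\epsilon S=S\big(\epsilon I+(1-\epsilon)S^{-1}\big).$$

By (2), replacing $\theta$ with $M-\theta$ does not change $\rho_k$. The upper bound in (5) therefore follows from Corollary 1 and Theorem 1.

For the lower bounds, put $D=3000$. Choose an even integer $L$, depending only on $\kappa$ and $v$, such that

$$\exp\Big(-\frac{\bar v}{2\kappa}\sqrt{\frac L{2D+5}}\Big)\le\frac1D.\tag{10}$$

Set $\ell=L\theta_*$ and $T=L^2M\theta_*$. If $n<\ell$, both lower bounds follow from $\mathcal E\ge v/(\kappa N)$. So assume $n\ge\ell$, and take $p=0$ until Step 4.

**Step 1: a fractional moment.** Split the ring into arcs of between $\ell$ and $2\ell$ consecutive agents. For $x\in\mathbb R_+^N$, let $x(I)$ be the mass on the slots of arc $I$, and put

$$\Phi(x)=\sum_I\sqrt{x(I)}.$$

Take the horizon $t=kT$ with $k=\lfloor\log(n/\ell)\rfloor+1$, and let $x_s=m_s/(NZ_t)$. By Lemma 1, $x_0$ is the uniform probability vector and

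$$x_{s+1}=A\operatorname{diag}(\xi_s)\,x_s.\tag{11}$$

Each $x_s$ is constant on the slots of any one agent. We claim that

$$\mathbb E[\Phi(x_{s+T})\mid\mathcal F_s]\le e^{-1}\Phi(x_s),\qquad s=0,T,\dots,(k-1)T.\tag{12}$$

For given values of the $\xi$'s, recursion (11) is linear. Also, $\Phi$ is subadditive and homogeneous of degree $1/2$. It therefore suffices to prove $\mathbb E\Phi(x')\le e^{-1}$, where $x'$ is the image after $T$ steps of the normalized restriction $x$ of $x_s$ to one arc. In this reduction and in Step 2, expectations are conditional on the start of the block, and time is counted from there.

**Step 2: proof of the claim.** Let $(X_s)$ be an auxiliary Markov chain on the slots, started from $x$, that moves from $j$ to $i$ with probability $A^{ij}$. Writing $\mathbf E$ for its expectation, we have

$$x'(I)=\mathbf E\Big[\mathbf 1\{X_T\in I\}\prod_{s<T}\xi_s^{X_s}\Big].$$

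Given the earlier slots and the current agent, the slot $X_s$ is uniform within that agent. Hence the agent index moves by independent Bernoulli$(\epsilon)$ steps. Let $B_s$ be its centered displacement. Since $T\epsilon(1-\epsilon)\le\ell^2$, we have $\mathbf EB_T^2\le\ell^2$ and $\mathbf EB_T^4\le4\ell^4$.

Fix an agent $a_0$ in the starting arc. Let the tube $\mathcal T$ consist of the pairs $(s,i)$ with $0\le s<T$ for which the owner of slot $i$ is within circular distance $(D+2)\ell$ of $a_0+\epsilon s$. The tube has at most $V=(2D+5)\ell MT$ elements. By Kolmogorov's inequality, the chain leaves it with probability at most $D^{-2}$.

We now tilt the noise in the tube downward. Put

$$\delta=\frac1{2\kappa\sqrt V},\qquad f=\prod_{(s,i)\in\mathcal T}\big(1-\delta(\xi_s^i-1)\big).$$

For $|y|\le1/2$, we have $1/(1-y)\le1+y+2y^2$. Conditioning backward in time gives

$$\mathbb E[1/f]\le(1+2\delta^2\kappa^2)^V\le2.$$

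Next fix a path $(j_s)$ and consider $f\prod_s\xi_s^{j_s}$. Given $\mathcal F_s$, the product of its factors at time $s$ has mean $1$ if $(s,j_s)\notin\mathcal T$. Otherwise its mean is $1-\delta\operatorname{Var}(\xi_s^{j_s}\mid\mathcal F_s)\le e^{-\delta v_s}$.

Consequently, $\mathbb E[f\prod_s\xi_s^{j_s}]\le1$ for every path. For paths that stay in the tube, Lemma 4 and (10) improve this bound to $e^{-\delta\bar vT}\le1/D$.

Let $\omega_I=1+\operatorname{dist}(I,a_0+\epsilon T)^2/\ell^2$. Counting arcs in both directions gives

$$\sum_I\frac1{\omega_I}\le2\Big(1+\sum_{j\ge0}\frac1{1+j^2}\Big)\le7.$$

The weight $\omega$ of the arc containing $X_T$ is at most $1+(2+|B_T|/\ell)^2\le9+2B_T^2/\ell^2$. Hence $(\mathbf E\omega^2)^{1/2}\le13$. Three applications of the Cauchy–Schwarz inequality now give

$$(\mathbb E\Phi(x'))^2\le\mathbb E[1/f]\;\mathbb E[f\,\Phi(x')^2]\le14\,\mathbb E\Big[f\sum_I\omega_Ix'(I)\Big]\le14\Big(\frac{13}D+\frac{13}D\Big)\le e^{-2}.$$

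The two terms in parentheses come from the paths that stay in the tube and from those that leave it. This proves (12).

**Step 3: the weights concentrate.** We have $\sqrt{|x_t|}\le\Phi(x_t)$ and $\Phi(x_0)\le\sqrt{n/\ell}$. By Jensen's inequality and (12),

$$-\mathbb E\log|x_t|\ge2k-\log(n/\ell)\ge k.$$

On the other hand, write $|x_{s+1}|/|x_s|=|z_s|/|m_s|=1+y_s$. Lemma 1 gives

$$1+y_s\ge\frac1\kappa,\qquad\mathbb E[y_s\mid\mathcal F_s]=0,\qquad\mathbb E[y_s^2\mid\mathcal F_s]\le\frac{\kappa^2}4\|u_s\|^2.$$

In this range, $\log(1+y)\ge y-\kappa^2y^2/2$. Therefore

$$k\le-\mathbb E\log|x_t|\le\frac{\kappa^4}8\sum_{s<kT}\mathbb E\|u_s\|^2.$$

So $\mathbb E\|u_s\|^2\ge8/(\kappa^4T)$ for some $s<kT$. With Lemma 3, this proves (5).

**Step 4: adding the server.** Let $p\le1/2$. With probability $(1-p)^{kT}\ge e^{-2pkT}$, no server round occurs before time $kT$. Given this event, the process up to that time has the same law as for $p=0$. Since $k\le\log(en/\theta_*)$, Lemma 3 gives

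$$\mathcal E\ge\frac{8v}{\kappa^5T}\Big(\frac{en}{\theta_*}\Big)^{-2pT},$$

which is (6). ∎

## Appendix E. Proof of Theorem 3

In the coin model, the $\zeta_t^i$ are independent uniform signs given $\mathcal F_t$. Hence $\mathcal E=\frac14\sup_t\chi_t$, where $\chi_t=\mathbb E\|u_t\|^2\ge1/N$. The claim is immediate if $Nq<1$, so assume $Nq\ge1$. Since $G$ is continuous on $(0,1]$, we have $G(q)=18$. The bound $G(q)\le1/q$ then gives $q\le1/18$.

Define

$$R=\sum_{k\ge1}(1-q)^k(A^k)^\top A^k,\qquad V(z)=z^\top Rz,\qquad U(z)=V(z)+\|z\|^2.$$

The matrix $R$ is positive semidefinite and has nonnegative entries. By homogeneity, all its diagonal entries equal

$$\Gamma=18+\frac{1-q}{Nq}\in[18,19].$$

For every probability vector $u$,

$$\frac1{Nq}\le U(u)\le20,\qquad U(Au)=\frac{V(u)}{1-q}.\tag{13}$$

Let $F(z)=V(z)^{3/4}|z|^{-3/2}$. Differentiate twice, use $(Rz)_i^2\le\Gamma V(z)$, and drop a positive term. This gives

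$$\partial_i^2F(z)\ge\tfrac34\Gamma\,V(z)^{-1/4}|z|^{-3/2}-\tfrac92\Gamma^{1/2}V(z)^{1/4}|z|^{-5/2}.$$

Write $u=u_t$. On the box $\prod_i[u^i/2,3u^i/2]$, we have $\frac12\le|z|\le\frac32$, $V(z)\le\frac94V(u)$ and $V(z)\le\Gamma|z|^2$. Hence, on this box,

$$\partial_i^2F\ge\tfrac13\Gamma\,V(u)^{-1/4}-18\,\Gamma^{3/4}\ge6V(u)^{-1/4}-168.$$

Now let $z^i=u^i(1+\zeta_t^i/2)$. Given $\mathcal F_t$, it has mean $u^i$ and variance $(u^i)^2/4$. Replacing the coordinates one at a time and applying Taylor's formula gives

$$\mathbb E[F(z)\mid\mathcal F_t]\ge V(u)^{3/4}+\tfrac34V(u)^{-1/4}\|u\|^2-21\|u\|^2\ge U(u)^{3/4}-21\|u\|^2.$$

The last step uses the concavity of $x\mapsto x^{3/4}$.

After a local round, $u_{t+1}=Az/|z|$, so (13) gives $U(u_{t+1})^{3/4}=(1-q)^{-3/4}F(z)$. After a server round, we use only $U\ge0$. Since $1-p\ge1-q/4\ge(1-q)^{1/4}$, we have $(1-p)(1-q)^{-3/4}\ge1+q/2$. Thus $Y_t=\mathbb E[U(u_t)^{3/4}]$ satisfies

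$$Y_{t+1}\ge\Big(1+\frac q2\Big)(Y_t-21\chi_t)\ge Y_t+\frac q2(Nq)^{-3/4}-22\chi_t.$$

By (13), the sequence $Y_t$ is bounded. Summing over $t$ therefore gives

$$\sup_t\chi_t\ge\frac{q\,(Nq)^{-3/4}}{44}=\frac{(Nq)^{1/4}}{44N},$$

and the theorem follows. ∎
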